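# Noise-Tolerant Parallel Learning of Concepts That Exclude a Monotone Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone minor of a Boolean function is obtained by fixing some variables and identifying others, without negations. We show that excluding any one monotone minor makes a class of $d$-variable functions learnable to any fixed accuracy in time $2^{\tilde O(\sqrt d)}$, under every product distribution. The algorithm is agnostic, asks one round of membership queries, and runs in polynomial parallel time. Thus a class closed under fixing and identifying variables either contains every Boolean function or is essentially no harder to learn than the monotone functions. The same bound holds for geometric concepts in $\mathbb R^d$ that exclude a minor and have polynomial variant. Next we show that $2^{\tilde O(\sqrt d)}$ random examples suffice when computation is not charged, even with malicious classification noise. Finally, the exponent $\sqrt d$ cannot be improved, and its dependence on the accuracy must worsen with the size of the minor.

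**Keywords:** computational learning theory, product distributions, agnostic learning, parallel computation

## 1. Introduction

We give one learning algorithm for all concepts that avoid a fixed finite pattern. Take an axis-parallel box in $\mathbb R^d$ and tie its coordinates into $k$ groups, so that the coordinates of a group move together from their lower to their upper values. This selects $2^k$ vertices, which a concept labels with a Boolean function of $k$ variables. We call this function a *monotone minor* of the concept. The monotone concepts are those that do not have NOT as a minor. Union-closed families, Horn functions and sublevel sets of submodular functions do not have XOR. Polynomials of degree $r$ over $\mathbb F_2$ do not have the AND of $r+1$ variables.

Our starting point is a theorem of Bshouty, Goldman and Mathias [5]. They learn any concept of *variant* $v$ under an unknown product distribution, in parallel and with noise, from about $(v/\epsilon)^d$ examples for constant $d$. The variant limits how often the label changes along an axis-parallel line. It cannot give a bound subexponential in $d$, because every function on $\{0,1\}^d$ has variant at most one. We ask which restrictions on small pieces of a concept bring the exponent below $d$.

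Our main result (Theorem 2) is that *every* excluded monotone minor does, and brings it down to $\sqrt d$. For each function $g$ of $k$ variables, the concepts of variant $v$ that exclude $g$ can be learned to error $\mathrm{opt}+\epsilon$, under any unknown product distribution, with total work

$$W=\exp\Big(O_k\big(\epsilon^{-c_k}\sqrt d\,\log^2(dv/\epsilon)\big)\Big)\cdot\log^2(2/\delta),\qquad c_k=(k+1)2^{k+1}+1. \tag{1}$$

Here $\delta$ is the failure probability. The labels may be arbitrary, all membership queries are asked at once, and the parallel time is polylogarithmic in $W$.

On the Boolean cube this gives a dichotomy (Corollary 1). The $2^{\tilde O(\sqrt d)}$ bound of Bshouty and Tamon [6] for monotone functions extends, with queries, to every proper class closed under fixing and identifying variables. We then show that a bound of the form (1) holds for the number of random examples in the noise model of [5]. Finally, $\sqrt d$ is optimal by a known lower bound, and we show that $c_k$ must be exponential in $k$.

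Two obstacles shape the proof. First, these classes need not have any Fourier concentration. For example, the exclusive-or of a monotone function and a cubic polynomial over $\mathbb F_2$ excludes a minor. Second, the hypothesis is useful only locally. Since tied coordinates move in the same direction, a box whose vertices are all typical points of the cube moves only about $\sqrt d$ coordinates.

We overcome both by removing one dimension of the pattern at a time. The excluded minor makes the labels on a small random $k$-dimensional grid compressible. Therefore a $(k-1)$-dimensional slice can be predicted from the slices below it. This prediction needs queries, but a spectral argument replaces it by a query-free function with $2^{\tilde O(\sqrt d)}$ parameters. Slices have only $2^{\tilde O(\sqrt d)}$ likely shapes, so we can learn such a function for each shape. After $k$ rounds the grid is a single point.

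## 2. Preliminaries

The instance space is $X^d$ for a Borel set $X\subseteq\mathbb R$, and all functions are measurable. The learner draws unlabelled examples from an unknown product distribution $\mathcal D$. Labels come from an arbitrary rule $\lambda:X^d\to[0,1]$. A *membership query* at $x$ returns an independent bit of mean $\lambda(x)$. Deterministic labellings are a special case.

Let $\mathrm{err}(h)$ be the probability that $h(x)$ differs from the label of $x\sim\mathcal D$, and let $\mathrm{opt}$ be the infimum of $\mathrm{err}(f)$ over the concept class. An *agnostic* learner must achieve $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, where $0<\epsilon,\delta<1/2$. As in [5], we use the arithmetic PRAM, and we let it draw uniform reals. Constants in $O_k(\cdot)$ depend only on $k$.

A *$k$-box* is given by points $b^0\le b^1$ of $X^d$, ordered coordinatewise, and a map $\pi:\{1,\dots,d\}\to\{1,\dots,k\}$. The *minor* of $f:X^d\to\{0,1\}$ on this box is

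$$z\longmapsto f\big(b_1^{z_{\pi(1)}},\dots,b_d^{z_{\pi(d)}}\big),\qquad z\in\{0,1\}^k .$$

For $X=\{0,1\}$ this replaces each variable by $0$, $1$ or one of $z_1,\dots,z_k$. A minor of a minor is again a minor. We say that $f$ *excludes* $g$ if $g$ is not a minor of $f$. The requirement $b^0\le b^1$ makes exclusion a weak hypothesis: without it, monotone functions would already have every minor.

We say that $f$ has *variant at most $v$* if every axis-parallel line splits into at most $v+1$ intervals on which $f$ is constant. In [5] the variant is defined through the bounding surfaces, and is used only to bound such crossings. Fix $k\ge1$ and $g:\{0,1\}^k\to\{0,1\}$. Let $\mathcal C^g$ be the class of concepts that exclude $g$, and let $\mathcal C^g_v$ consist of those that also have variant at most $v$, where $v\ge 1$.

The following classes exclude a minor.

- Sets closed under coordinatewise maximum, or under coordinatewise minimum, exclude XOR. In a 2-box, the vertices $11$ and $00$ are the maximum and minimum of the vertices $01$ and $10$.
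- For submodular $\varphi$, the set $\{\varphi\le c\}$ excludes XOR, since $\varphi(x\vee y)+\varphi(x\wedge y)\le\varphi(x)+\varphi(y)$.
- A parity of any number of concepts, each depending on at most $r$ coordinates, has only minors of degree at most $r$ over $\mathbb F_2$.

We use three combinatorial results.

- **(F1)** Sauer [21]. A family of subsets of an $M$-element set that shatters no set of size greater than $z$ has at most $\sum_{i\le z}\binom Mi$ members.
- **(F2)** Erdős [12]. A subset of $\{0,\dots,m-1\}^k$ containing no product of $k$ two-element sets has $O_k(m^{k-2^{1-k}})$ elements.
- **(F3)** Gunderson, Rödl and Sidorenko [13]. For fixed $k$, the largest density of a subset of $\{0,1\}^n$ containing no $k$-box with $2^k$ distinct vertices is at least $n^{-(1+o(1))k/(2^{k+1}-2)}$ and at most $O_k(n^{-1/2^k})$.

The examples above can be combined freely.

LEMMA 1 *If each of the classes $\mathcal C_1,\dots,\mathcal C_r$ excludes some minor, then so does the class of all Boolean combinations $\psi(f_1,\dots,f_r)$ with $f_i\in\mathcal C_i$.*

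**Proof:** Suppose that $\mathcal C_i$ excludes a function of $k$ variables. Its $K$-variable minors exclude the same function, so they shatter no $k$-box with distinct vertices. By (F3) and (F1) there are $2^{o(2^K)}$ of them. The combinations therefore have at most $2^{2^r}2^{o(2^K)}$ minors in $K$ variables. For large $K$ this is less than $2^{2^K}$. □

## 3. Previous Work

Bshouty and Tamon [6] learn monotone functions in time $2^{\tilde O(\sqrt d)}$ for fixed $\epsilon$. For a small constant $\epsilon$, $2^{\Omega(\sqrt d)}$ membership queries are necessary [3], [2]. Blais et al. [2] treat functions with a bounded number of label changes on every increasing chain. Harms and Yoshida [14] learn these agnostically under all product distributions on $\mathbb R^d$. These algorithms need only random examples and have a better dependence on $\epsilon$ than ours. They rest on approximation by low-degree polynomials, which fails for general $\mathcal C^g$.

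Holzman, Moran and Shlimovich [15] characterize uniform estimation under product-like distributions by the VC dimension on axis-parallel lines. Like the variant, this parameter places no restriction on functions on $\{0,1\}^d$. Classes of Boolean functions closed under identification of variables were studied by Ekin, Foldes, Hammer and Hellerstein [11].

The closest work for patterns of higher dimension divides the variables into a few large blocks. Karchmer [17], building on Carmosino et al. [7], agnostically learns functions with cheap $k$-party number-on-forehead protocols in time about $2^{d-d/k}$. Chernikov and Towsner [9] prove packing and learning theorems for higher-arity VC dimension, in which the learner is given entire lower-dimensional fibres of the target. We know of no earlier published subexponential bound for an arbitrary excluded monotone minor, even for sample complexity.

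Several of our tools are borrowed. Lemma 2 is the higher-arity Sauer lemma of Chernikov, Palacín and Takeuchi [8]. The telescoping in Lemma 4 is the usual analysis of exponential weights [19]. Lemma 5 is inspired by spectral algorithms for constraint problems on graphs with few large eigenvalues [18], [1], and it uses random features [20]. Reducing a product distribution to a grid follows [5] and [14].

## 4. Learning $\mathcal C^g$ Under a Uniform Distribution

In this section $X=\{0,\dots,2^L-1\}$ with $L\ge2$, and $\mathcal D$ is uniform. Binary expansion identifies $X^d$ with $\{0,1\}^n$, where $n=dL$. We write $x\setminus S$ for $x$ with the bits in $S$ set to zero. This operation can only decrease the $d$ coordinates.

### 4.1. A Sequential Algorithm

Let $0<\theta<1/2$ be an accuracy parameter. For a sufficiently large constant $C=C(k)$, put

$$m=\lceil C\theta^{-2^{k+1}}\rceil,\qquad \rho=\frac{\theta}{km\sqrt{nL}},\qquad Q=2^{m^k},\qquad \gamma=\frac{\theta^2}{3\cdot4^{m^k}} .$$

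A *$\rho$-set* contains each of the $n$ bit positions independently with probability $\rho$.

For $0\le r\le k$, an *$r$-frame* is a family $\mathbf S=(S_{i,l})$ of sets of bit positions, with $1\le i\le r$ and $1\le l\le m-1$. In a random frame these are independent $\rho$-sets. A frame is *small* if $\sum|S_{i,l}|\le\sqrt d$. A point $x$ and a frame determine the grid of points

$$x[j]=x\setminus\bigcup_{i\le r}\ \bigcup_{l\le j_i}S_{i,l},\qquad j\in\{0,\dots,m-1\}^r .$$

Let $\Sigma_r$ be the set of binary arrays indexed by these $j$. Let $F(x,\mathbf S)\in\Sigma_r$ be the random array obtained by making one query for each index $j$. For $r=0$ it is a single label of $x$.

For a distribution $P$ on $q$-bit arrays and a $q$-bit array $\tau$, define the loss

$$\ell(P,\tau)=-\frac1\theta\ln\sum_\sigma P(\sigma)e^{-\theta|\sigma-\tau|},$$

where $|\sigma-\tau|$ is Hamming distance. This loss is convex in $P$ and lies in $[0,q]$. The sum is at least $e^{-q}$, so Cauchy–Schwarz gives

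$$|\ell(P,\tau)-\ell(P',\tau)|\le\theta^{-1}4^q\,\|P-P'\|_2 . \tag{2}$$

An *$r$-model* $p$ assigns a distribution $p(x,\mathbf S)$ on $\Sigma_r$ to each point and $r$-frame. Its *risk* is its expected loss per label,

$$R(p)=m^{-r}\,\mathbf E\,\ell\big(p(x,\mathbf S),F(x,\mathbf S)\big),$$

for a uniform $x$ and a random frame.

Finally, let $\mathcal P\subseteq\Sigma_k$ consist of the arrays that do not equal $g$ on any product $\prod_i\{j_i,j_i'\}$ with $j_i<j_i'$. Here $j_i$ corresponds to $z_i=1$ and $j_i'$ to $z_i=0$. At least one constant array belongs to $\mathcal P$. The algorithm appears in Figure 1.

> **Learn-Grid**
>
> 1. Let $p_k$ always return the uniform distribution on $\mathcal P$.
> 2. For $r=k,\dots,1$:
>    - For each small $(r-1)$-frame $\mathbf S$, form the local predictor of Lemma 4 from $p_r$ and $\mathbf S$. Apply Lemma 5 to it, and call the result $p_{r-1}(\cdot,\mathbf S)$.
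>    - On all other frames, let $p_{r-1}$ return the uniform distribution.
> 3. Draw $U$ uniformly from $[0,1]$. Let $h(x)=1$ if and only if $p_0(x)$ gives the label 1 probability greater than $U$.

*Figure 1.* The learner for the uniform distribution. Each application of Lemma 5 uses fresh randomness and fresh queries.

### 4.2. Analysis

We use the following observation twice. If $x$ is uniform and at most $km$ independent $\rho$-sets are removed from it, then

$$\text{the resulting point is within total variation distance }\theta\text{ of uniform.} \tag{3}$$

Indeed, its bits are independent with mean $(1-\beta)/2$ for some $0\le\beta\le km\rho$. Its $\chi^2$-divergence from uniform is therefore $(1+\beta^2)^n-1\le e^{\theta^2}-1\le2\theta^2$. The distance is at most half the square root of this.

The first two lemmas concern the initial model. They are the only place where the excluded minor is used.

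LEMMA 2 $\ln|\mathcal P|\le\theta^2m^k$.

**Proof:** A set of indices shattered by $\mathcal P$ contains no product of $k$ two-element sets. By (F2) and (F1),

$$\ln|\mathcal P|=O_k\big(m^{k-2^{1-k}}\ln m\big)=O_k\big(m^{k-2^{-k}}\big).$$

Since $m^{-2^{-k}}\le C^{-2^{-k}}\theta^2$, the claim holds for large $C$. □

LEMMA 3 *For every $f\in\mathcal C^g$ we have $R(p_k)\le\mathrm{err}(f)+3\theta$.*

**Proof:** Call a $k$-frame *separated* if none of the $d$ coordinates has a bit in some $S_{i,l}$ and also a bit in some $S_{i',l'}$ with $i\neq i'$. A random frame fails to be separated with probability at most $dk^2(mL\rho)^2=\theta^2\le\theta$.

Put $\sigma=(f(x[j]))_j$ and $\tau=F(x,\mathbf S)$. In a separated frame, each coordinate of $x[j]$ is a nonincreasing function of just one $j_i$. The points indexed by any product $\prod_i\{j_i,j_i'\}$ then form a $k$-box, so $\sigma\in\mathcal P$. Keeping only the term $\sigma$ in the loss and using Lemma 2 gives

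$$\ell(p_k(x,\mathbf S),\tau)\le|\sigma-\tau|+\theta m^k .$$

For any other frame the loss is at most $m^k$. By (3), $\mathbf E|\sigma-\tau|\le m^k(\mathrm{err}(f)+\theta)$. Adding these contributions proves the lemma. □

We next turn an $r$-model into an $(r-1)$-model that is allowed to make queries. A *local predictor* is a randomized procedure that acts on an input $x$ as follows.

1. It draws $y=x\setminus S$ for a $\rho$-set $S$, and an independent seed $\omega$ from a known distribution.
2. It receives a message $\tau$ from a set of size $Q$. Given $(x,y,\omega)$, the law of $\tau$ depends only on $(y,\omega)$. This law may be unknown.
3. It outputs a probability vector $a(x,y,\omega,\tau)$ of fixed length at most $Q$, where the function $a$ is known.

Its *mean* is its expected output, as a function of $x$.

LEMMA 4 *Let $p$ be an $r$-model with $r\ge1$. There is an $(r-1)$-model $\bar p$ with $R(\bar p)\le R(p)+\theta$ such that each $\bar p(\cdot,\mathbf S)$ is the mean of a local predictor. This predictor evaluates $p$ once and makes at most $m^k$ queries, at points that do not depend on $p$.*

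**Proof:** Fix an $(r-1)$-frame $\mathbf S$ and put $q=m^{r-1}$. Draw a uniform $z_0$ and independent $\rho$-sets $T_1,\dots,T_m$, and let $z_j=z_{j-1}\setminus T_j$. Appending $T_1,\dots,T_{m-1}$ to $\mathbf S$ gives an $r$-frame $\mathbf S'$. The array $\tau=F(z_0,\mathbf S')$ consists of the slices $\tau_j=F(z_j,\mathbf S)$ for $0\le j<m$.

Let $P=p(z_0,\mathbf S')$, and divide $\sigma\sim P$ into slices in the same way. Define

$$Z_j=\mathbf E_{\sigma\sim P}\exp\Big(-\theta\sum_{i\ge j}|\sigma_i-\tau_i|\Big),\qquad Z_m=1 .$$

Let $P_j$ be the law of $\sigma_j$ after $P$ is reweighted in proportion to $\exp(-\theta\sum_{i>j}|\sigma_i-\tau_i|)$. Then $\ell(P_j,\tau_j)=-\theta^{-1}\ln(Z_j/Z_{j+1})$, and hence

$$\sum_{j=0}^{m-1}\ell(P_j,\tau_j)=\ell(P,\tau). \tag{4}$$

Define

$$\bar p(x,\mathbf S)=\frac1m\sum_{j=0}^{m-1}\mathbf E[P_j\mid z_j=x].$$

Given $z_j=x$, the slice $\tau_j$ is distributed as $F(x,\mathbf S)$ and is independent of $P_j$. For uniform $x$, convexity gives

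$$\mathbf E\,\ell\big(\bar p(x,\mathbf S),F(x,\mathbf S)\big)\le\frac1m\sum_j\mathbf E_x\,\mathbf E\big[\ell(P_j,\tau_j)\mid z_j=x\big].$$

By (3), replacing the uniform law of $x$ by the true law of $z_j$ changes each term by at most $\theta q$. By (4), the right side is thus at most $\frac1m\mathbf E\,\ell(P,\tau)+\theta q$. Averaging over $\mathbf S$ and dividing by $q$ gives $R(\bar p)\le R(p)+\theta$.

It remains to describe the predictor. Its seed consists of a uniform $j\in\{0,\dots,m-1\}$, the sets $T_{j+2},\dots,T_m$, and independent uniform reals. It sets $z_j=x$ and $z_{j+1}=y$. It uses the reals to sample $(z_0,T_1,\dots,T_{j+1})$ conditionally on these two values. This conditional law is a known product over the $n$ bit positions.

The message is $(\tau_{j+1},\dots,\tau_{m-1})$, padded to $m^k$ bits. The points queried to obtain it are determined by $y$, the seed and $\mathbf S$. The output is $P_j$, whose mean is $\bar p(x,\mathbf S)$. □

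The next lemma removes the queries. For a vector-valued function on a probability space, write $\|w\|^2=\mathbf E\|w(x)\|_2^2$.

LEMMA 5 *Let $t=\lceil\ln n/(2\rho)\rceil$, and consider any local predictor with mean $\bar p$. From $(Q/\gamma)^{O(t)}$ runs on uniform inputs, one can construct a function $\hat p$, whose values are probability vectors, with $\mathbf E\|\hat p-\bar p\|\le3\gamma$. Evaluating $\hat p$ takes $(Q/\gamma)^{O(t)}$ evaluations of $a$ and no messages.*

**Proof:** We show that $\bar p$ is close to a combination of a few features that do not depend on the law of the message. We then fit the coefficients.

*A known operator.* Let $a(x,y,\omega)$ be the matrix with columns $a(x,y,\omega,\tau)$. Its operator norm is at most $\sqrt Q$. For uniform $x$, define an operator and its adjoint by

$$(Au)(x)=\mathbf E[a(x,y,\omega)u(y,\omega)\mid x],\qquad (A^*w)(y,\omega)=\mathbf E[a(x,y,\omega)^{\mathsf T}w(x)\mid y,\omega].$$

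If $u(y,\omega)\in\mathbb R^Q$ is the law of the message, then $\bar p=Au$ and $\|u\|\le1$.

Let $\Pi$ project onto the eigenspaces of $AA^*$ with eigenvalue at least $\gamma^2$. The operator $(I-\Pi)A$ has norm at most $\gamma$. Also $\|\bar p\|\le1$. Consequently there is a function $w$ with

$$\|\bar p-\Pi\bar p\|\le\gamma,\qquad \Pi\bar p=(AA^*)^tw,\qquad\|w\|\le\gamma^{-2t}. \tag{5}$$

*A random walk.* Consider the chain $x_0,y_1,x_1,\dots,y_t,x_t$. Here $y_i$ is obtained by removing a $\rho$-set from $x_{i-1}$, and $x_i$ is drawn from the conditional law of $x$ given $y=y_i$. For independent seeds $\omega_i$, put

$$H_i=a(x_{i-1},y_i,\omega_i)\,a(x_i,y_i,\omega_i)^{\mathsf T}.$$

Each $H_i$ has operator norm at most $Q$, and

$$(AA^*)^tw(x)=\mathbf E[H_1\cdots H_t\,w(x_t)\mid x_0=x].$$

From $x_{i-1}$ to $x_i$, each bit flips independently with probability $\rho/(1+\rho)$, whatever its value. Let $\kappa=(1-\rho)/(1+\rho)\le e^{-2\rho}$, so that $\kappa^t\le1/n$. Given $x_0=x$, the density of $x_t$ at $x'$, relative to the uniform distribution, is a product $K(x,x')$ of $n$ factors $1\pm\kappa^t$. Hence $0<K(x,x')\le e$.

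*Random features.* Let $\xi$ consist of a uniform point $x'$, seeds $\omega_1,\dots,\omega_t$, and $2nt$ uniform reals. Given $x$, use the reals to generate the chain conditioned on $x_0=x$ and $x_t=x'$. Under this conditioning the bit positions are still independent two-state chains with explicit transitions. Define

$$\Phi_\xi(x)=K(x,x')H_1\cdots H_t .$$

This matrix has norm at most $eQ^t$, and $\mathbf E_\xi[\Phi_\xi(x)w(x')]=\Pi\bar p(x)$.

Draw $s=\lceil e^2Q^{2t}\gamma^{-4t-2}\rceil$ independent copies $\xi_1,\dots,\xi_s$, with endpoints $x_1',\dots,x_s'$. Let $\Phi(x)$ be the block row $[\Phi_{\xi_1}(x)\ \cdots\ \Phi_{\xi_s}(x)]$. For the vector $c^\circ=(w(x_i')/s)_i$, independence and (5) give

$$\mathbf E\|\Phi c^\circ-\bar p\|^2\le\gamma^2+\frac{e^2Q^{2t}\|w\|^2}{s}\le2\gamma^2,\qquad \mathbf E\|c^\circ\|_2^2=\frac{\|w\|^2}s\le\gamma^2 .$$

Let $c^*$ minimize $\|\Phi c-\bar p\|^2+\|c\|_2^2$. Comparison with $c^\circ$ gives $\mathbf E\|\Phi c^*-\bar p\|^2\le3\gamma^2$. Comparison with $0$ gives $\|c^*\|_2\le1$. The minimizer satisfies

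$$\mathbf E_x\big[\Phi(x)^{\mathsf T}(\bar p(x)-\Phi(x)c^*)\big]=c^* . \tag{6}$$

*Fitting the coefficients.* The norm of $\Phi(x)$ is at most $B=e\sqrt s\,Q^t$. Run the predictor on $M=\lceil4B^6/\gamma^2\rceil$ independent uniform inputs $x^{(i)}$. Let $o_i$ be the outputs, and write $\Phi_i=\Phi(x^{(i)})$. Solve

$$(G+I)\hat c=\frac1M\sum_i\Phi_i^{\mathsf T}o_i,\qquad\text{where } G=\frac1M\sum_i\Phi_i^{\mathsf T}\Phi_i .$$

Then

$$(G+I)(\hat c-c^*)=\frac1M\sum_i\Phi_i^{\mathsf T}(o_i-\Phi_ic^*)-c^* .$$

Given the features, the summands are independent and have norm at most $2B^2$. By (6), each has mean $c^*$. Since $G$ is positive semidefinite, $\mathbf E\|\hat c-c^*\|_2^2\le4B^4/M$. Thus $\mathbf E\|\Phi(\hat c-c^*)\|^2\le\gamma^2$, and so

$$\mathbf E\|\Phi\hat c-\bar p\|\le(\sqrt3+1)\gamma\le3\gamma .$$

Let $\hat p(x)$ be the Euclidean projection of $\Phi(x)\hat c$ onto the probability simplex. This does not increase the distance to $\bar p(x)$. Both $s$ and $M$ are $(Q/\gamma)^{O(t)}$. □

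### 4.3. A Parallel Algorithm

We now combine the stages and account for their cost.

THEOREM 1 *For every labelling rule and every $f\in\mathcal C^g$, the output of Learn-Grid satisfies*

$$\mathbf E\,\mathrm{err}(h)\le\mathrm{err}(f)+(3k+4)\theta .$$

*The algorithm asks one round of queries. Running it, and evaluating $h$, take work*

$$W_0=\exp\big(O_k(\theta^{-c_k}\sqrt d\,L\log n)\big)$$

*and parallel time polylogarithmic in $W_0$.*

**Proof:** The expected total size of a random frame is at most $km\rho n=\theta\sqrt d$. By Markov's inequality, frames that are not small contribute at most $\theta$ to the risk.

Condition on $p_r$, and let $\bar p$ be the model of Lemma 4. On a small frame, Lemma 5 and (2) show that replacing $\bar p$ by $p_{r-1}$ adds at most $\theta^{-1}4^{m^k}\cdot3\gamma=\theta$ to the expected loss. Hence

$$\mathbf E\,R(p_{r-1})\le\mathbf E\,R(p_r)+3\theta .$$

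With Lemma 3 this gives $\mathbf E\,R(p_0)\le\mathrm{err}(f)+(3k+3)\theta$.

If a distribution on one bit gives probability $\alpha$ to the wrong label, its loss is

$$-\theta^{-1}\ln\big(1-\alpha(1-e^{-\theta})\big)\ge\alpha(1-e^{-\theta})/\theta\ge\alpha-\theta .$$

Over the choice of $U$, the bit $h(x)$ has law $p_0(x)$. The error bound follows.

For the cost, note that $t=O_k(mL\sqrt d\log n/\theta)$ and $\log(Q/\gamma)=O(m^k)$. Since $m^{k+1}/\theta=O_k(\theta^{-c_k})$, the quantity $(Q/\gamma)^{O(t)}$ has the form of $W_0$. So does the number of small frames, which is at most $(kmn+1)^{\sqrt d}$. One evaluation of $p_{r-1}$ makes $(Q/\gamma)^{O(t)}$ calls to $p_r$. The recursion has depth $k$, so it changes only the constant in the exponent.

These recursive calls can be made simultaneously. All frames, features and runs within a stage can also be processed simultaneously. Generating a conditioned chain takes time polynomial in $t$ and $m$, both of which are $O_k(\log W_0)$. The remaining operations are sums, matrix products, projection onto a simplex (by sorting and prefix sums), and solving a linear system [10]. Each takes polynomial work and polylogarithmic parallel time.

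Finally, by Lemma 4 the query points do not depend on the learned models. They can therefore all be drawn and queried before the first stage. □

## 5. Learning $\mathcal C^g_v$ Under a Product Distribution

We pass to an unknown product distribution by replacing each coordinate with its rank in a random sample. The excluded minor survives this step, and the variant controls the error that it introduces.

THEOREM 2 *The class $\mathcal C_v^g$ is agnostically learnable under every unknown product distribution on $X^d$, from unlabelled examples and one round of membership queries. The work is bounded by the quantity $W$ in (1), and the parallel time is polylogarithmic in $W$.*

**Proof:** Put $\theta=\epsilon/(3k+8)$. Let $N=2^L$ be the least power of two with $N\ge(dv/\theta)^2$. We index the grid of Section 4 by $\{1,\dots,N\}^d$.

To answer a query at a grid point $u$, draw $N$ fresh unlabelled examples. Let $x_i$ be the $u_i$-th smallest of their $i$-th coordinates, and query $x$. This defines a labelling rule on the grid, whose error we denote by $\mathrm{err}'$. If $u$ is uniform, then $x\sim\mathcal D$, because $\mathcal D$ is a product.

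Fix $f\in\mathcal C^g_v$. For the analysis, draw one further sample of size $N$. Let $x'(u)$ be the point formed from its order statistics, and put $f'(u)=f(x'(u))$. Each $x_i'(u)$ is a nondecreasing function of $u_i$, so $f'$ excludes $g$. Moreover,

$$\mathbf E\,\mathrm{err}'(f')\le\mathrm{err}(f)+\Pr[f(x)\ne f(x')].$$

To bound the last term, change $x$ into $x'$ one coordinate at a time. The pairs $(x_i,x_i')$ are independent for different $i$. Once the other coordinates are fixed, there are at most $v$ initial segments of $X$ such that the label can change only if one of them contains exactly one of $x_i$ and $x_i'$.

For one such segment, let $Y$ and $Y'$ count the members of the two samples whose $i$-th coordinate lies in it. These are independent and identically distributed binomial variables. The segment contains $x_i$ exactly when $u_i\le Y$, and it contains $x_i'$ exactly when $u_i\le Y'$. It therefore separates them with probability $\mathbf E|Y-Y'|/N\le1/\sqrt N$. Summing over segments and coordinates gives

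$$\Pr[f(x)\ne f(x')]\le dv/\sqrt N\le\theta .$$

By Theorem 1, the output $h'$ of Learn-Grid satisfies $\mathbf E\,\mathrm{err}'(h')\le\mathrm{opt}+(3k+5)\theta$.

We convert $h'$ into a hypothesis on $X^d$. Draw $N-1$ fresh reference examples. Let $h(x)=h'(u)$, where $u_i$ is the rank of $x_i$ among itself and the $i$-th reference coordinates. Ties are broken by independent uniform tags, all drawn once and including a tag for the input in each coordinate. For $x\sim\mathcal D$, exchangeability shows that $(u,x)$ has the same joint law as in the simulated queries. Hence $\mathbf E\,\mathrm{err}(h)=\mathbf E\,\mathrm{err}'(h')$.

By Markov's inequality, $\mathrm{err}(h)\le\mathrm{opt}+(3k+6)\theta$ with probability at least $\theta/2$. Run $J=O(\theta^{-1}\log(2/\delta))$ independent copies in parallel, so that one meets this bound with probability at least $1-\delta/2$. Query $O(\theta^{-2}\log(2J/\delta))$ further points drawn from $\mathcal D$. With probability at least $1-\delta/2$, they estimate the errors of all the copies to within $\theta$. The copy with the least estimate then has error at most $\mathrm{opt}+\epsilon$.

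All queries can be asked together. Since $L$ and $\log n$ are $O_k(\log(dv/\epsilon))$, the work is bounded by (1). □

Taking $X=\{0,1\}$ and $v=1$ gives the dichotomy.

COROLLARY 1 *Let $\mathcal C$ be a class of Boolean functions closed under substituting constants and variables for variables. Either $\mathcal C$ contains every Boolean function, or its $d$-variable members are agnostically learnable with membership queries, under every product distribution and with constant confidence, in time $2^{\tilde O(\sqrt d)\,\mathrm{poly}(1/\epsilon)}$.*

**Proof:** If $g\notin\mathcal C$, then every member of $\mathcal C$ excludes $g$. □

## 6. Handling Malicious Classification Noise

We treat malicious classification noise [22] in the form where the adversary fixes a flip probability $\eta(x)\le\eta<1/2$ for each point. The label of $x$ is the target value $f(x)$, flipped with probability $\eta(x)$.

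COROLLARY 2 *Under every unknown product distribution, $\mathcal C_v^g$ is agnostically learnable from a number of random labelled examples bounded as in (1), with no queries and unrestricted computation. Under malicious classification noise, both this learner and that of Theorem 2, run with accuracy $(1-2\eta)\epsilon$, achieve $\Pr[h(x)\ne f(x)]\le\epsilon$ with probability at least $1-\delta$.*

**Proof:** We use a standard covering argument (compare [16]). Draw the unlabelled examples and the coins for the $J$ copies in Theorem 2. For each copy, list the hypothesis produced by every possible string of query answers. The list has at most $J2^W$ members and includes those that genuine answers would have produced. With probability at least $1-\delta/2$, it therefore contains a hypothesis of error at most $\mathrm{opt}+\epsilon-2\theta$.

A sample of $O(\theta^{-2}(W+\log(J/\delta)))$ labelled examples estimates all errors in the list to within $\theta$, except with probability $\delta/2$. Choose the hypothesis with the least estimate.

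For the second claim, observe that $\mathrm{err}(h)-\mathrm{err}(f)\ge(1-2\eta)\Pr[h(x)\ne f(x)]$ for every $h$. □

Removing the queries while keeping the time bound appears difficult. Parities exclude AND, so this would learn noisy parities in time $2^{\tilde O(\sqrt d)}$, far below the $2^{O(d/\log d)}$ of Blum, Kalai and Wasserman [4].

## 7. Lower Bounds

For $g=\mathrm{NOT}$, the class $\mathcal C^g$ consists of the monotone functions. The lower bound of [3], [2] therefore shows that $\sqrt d$ in (1) is optimal up to logarithmic factors. We now show that the exponential growth of $c_k$ is also necessary.

THEOREM 3 *Fix $k\ge3$ and let $g$ be the OR of $k$ variables. For some $\epsilon=d^{-(1+o(1))(k-1)/(2^k-2)}$, learning $\mathcal C^g$ to error $\epsilon$ with constant confidence, under the uniform distribution on $\{0,1\}^d$, takes $2^{d-o(d)}$ membership queries, even without noise. Consequently no bound of the form (1) holds with $c_k<(2^{k-1}-1)/(k-1)$.*

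**Proof:** By (F3), there is a set $E\subseteq\{0,1\}^d$ of density $d^{-(1+o(1))(k-1)/(2^k-2)}$ that contains no $(k-1)$-box with distinct vertices. Every subset of $E$ excludes $g$. Indeed, $g$ depends on all its variables, so a box realizing it would have distinct vertices, and its face $z_k=1$ would lie in $E$.

Take a uniformly random subset of $E$ as the target, and let $\epsilon=|E|/2^{d+3}$. After at most $|E|/2$ queries, at least $|E|/2$ labels remain independent fair coins. With probability $1-o(1)$, the hypothesis errs on more than $|E|/8$ of them, so its error exceeds $\epsilon$.

If $c_k<(2^{k-1}-1)/(k-1)$, then the exponent in (1) is $o(d)$ for this $\epsilon$, a contradiction. □

## 8. Concluding Remarks

A bound on the variant makes a concept learnable under product distributions at a cost exponential in $d$. We have shown that excluding any one monotone minor as well reduces the exponent to $\tilde O(\sqrt d)$. Neither hypothesis can be dropped. Without an excluded minor, the class contains every function on the Boolean cube. Without a bound on the variant, the class excluding AND contains every function of a single real coordinate.

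Two questions remain. The first is to determine the best exponent $c_k$, which lies between $\Omega(2^k/k)$ and $O(k2^k)$. The second is to identify the minors $g$ for which the running time of Theorem 2 can be achieved from random examples alone.
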